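\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Sharp Galerkin FE error estimates for elliptic optimal control governed by 2D Riesz space-fractional PDEs on a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Galerkin finite element method with variational discretization for box-constrained optimal control of the Riesz space-fractional equation of order $1<\alpha<2$ on a rectangle. Zhu proved first-order convergence under a smoothness assumption on the state and costate, which can fail even for constant data. We remove this assumption by means of a weighted shift theorem that holds up to the edges and corners. For data in $H^{2-\alpha}$, linear elements on suitably graded triangulations with $O(h^{-2})$ unknowns converge with order $2$ in $L^2$ for the control, costate and state, and with order $2-\alpha/2$ in the energy norm for the last two. For elements of degree $k$, with smoother data and stronger grading, the $L^2$ order is $\min\{k+1,3/2+2\alpha\}$ for the control and costate and $\min\{k+1,3/2+\alpha\}$ for the state. A factor $|\log h|^{1/2}$ appears when the two entries of a minimum coincide. Matching lower bounds, including the logarithm, hold for every problem with sufficiently smooth data whose control reaches a bound transversally at an interior point. On shape-regular meshes and under Zhu's assumption, we raise the order of the control from $1$ to $3/2$.
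\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Optimal control problems (OCPs) governed by space-fractional partial differential equations (PDEs) have two kinds of singularities that a finite element (FE) method must resolve. The fractional operator creates algebraic layers along the whole boundary, and the control constraints create kinks inside the domain. Both occur for smooth data.

We consider the distributed OCP
\begin{equation}\label{ocp}
\min_{q\in\mathscr K}J(u,q):=\frac12\|u-u_d\|^2_{L^2(\Omega)}+\frac\gamma2\|q\|^2_{L^2(\Omega)}
\end{equation}
subject to the 2D Riesz fractional PDE
\begin{equation}\label{pde}
\cL u:=-\kappa_1\frac{\partial^\alpha u}{\partial|x|^\alpha}-\kappa_2\frac{\partial^\alpha u}{\partial|y|^\alpha}=g+q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^2\setminus\Omega .
\end{equation}
Here $\Omega$ is a rectangle with sides parallel to the axes, $\kappa_1,\kappa_2,\gamma>0$, $1<\alpha<2$, $g,u_d\in L^2(\Omega)$, and
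\[
\mathscr K=\{q\in L^2(\Omega):v_1\le q\le v_2\text{ a.e.}\}
\]
with real numbers $v_1<v_2$. The Riesz derivative is the sum of the left and right Riemann--Liouville derivatives multiplied by $-1/(2\cos\frac{\pi\alpha}2)$. Thus $\cL$ has the Fourier symbol
\[
\ell(\xi)=\kappa_1|\xi_1|^\alpha+\kappa_2|\xi_2|^\alpha .
\]
Our sign is that of the weak formulation in \cite{Zhu}. The opposite sign amounts to replacing $(u,u_d)$ by $(-u,-u_d)$. Rescaling the variables, we take $\Omega=I\times I$ with $I=(0,1)$.

FE methods for equations such as \eqref{pde} were analyzed for smooth solutions in \cite{Roop,BTY}, and 1D space-fractional OCPs were treated in \cite{DWL,ZT,LCW}. The closest work is that of Zhu \cite{Zhu}, who applied linear elements and Hinze's variational discretization \cite{Hinze} to \eqref{ocp}--\eqref{pde}. With $p$ denoting the costate, the main theorem there is
\begin{equation}\label{zhu}
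\|q-q_h\|_{L^2(\Omega)}+\|p-p_h\|_{H^{\alpha/2}(\Omega)}+\|u-u_h\|_{H^{\alpha/2}(\Omega)}\le Ch,
\end{equation}
provided that $q\in H^1(\Omega)$ and $p,u\in H_0^{1+\alpha/2}(\Omega)$.

More is known for the rotation-invariant fractional Laplacian. Acosta and Borthagaray \cite{AB} analyzed shape-regular graded meshes, and Borthagaray and Nochetto \cite{BN} proved Besov regularity. D'Elia, Glusa and Ot\'arola \cite{DGO} and Ot\'arola \cite{Ot} studied the associated OCPs with linear elements. Weighted analytic regularity and $hp$ methods for the state equation are treated in \cite{FMMS,BFMMS}. The operator $\cL$ is different, because its kernel is concentrated on the coordinate axes. H\"older and weighted Sobolev estimates for such singular operators are due to Ros-Oton and Serra \cite{RS} and to Dong and Ryu \cite{DR}. Ros-Oton and Valdinoci \cite{RV} showed that on a general domain smooth data need not even give a solution that is smooth in the interior. For higher-order elements in control-constrained problems with local operators we refer to \cite{RW}.

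In this paper we show that, on a rectangle, the solution operator gains $\alpha$ derivatives in a weighted scale of every nonnegative order (Theorem \ref{shift}). We then use this fact to determine the convergence orders of the scheme for every polynomial degree $k\ge1$. For $j=1,2$ put
\begin{equation}\label{rates}
\sigma_j=\frac32+j\alpha,\qquad
\cE_j(h)=\begin{cases}h^{\min\{k+1,\sigma_j\}},&\sigma_j\ne k+1,\\ h^{k+1}|\log h|^{1/2},&\sigma_j=k+1,\end{cases}
\qquad r_j=\min\{k+1,\sigma_j\}-\alpha .
\end{equation}
Our results are the following.
\begin{itemize}
\item Let $g\in H^{r_1}(\Omega)$ and $u_d\in H^{r_2}(\Omega)$. Use a triangulated tensor grid with $O(h^{-2})$ elements and grading exponent $\mu>2\min\{k+1,\sigma_2\}-\alpha$. Then the $L^2$ errors are $O(\cE_2)$ for $q$ and $p$, and $O(\cE_1)$ for $u$. The energy errors of $p$ and $u$ are $O(h^{-\alpha/2}\cE_2)$ and $O(h^{-\alpha/2}\cE_1)$ (Theorem \ref{main}). Nothing is assumed about the solution or the active set. For $k=1$, the orders $1,1,1$ in \eqref{zhu} become $2$, $2-\frac\alpha2$, $2-\frac\alpha2$.
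\item Let $g\in H^3(\Omega)$ and $u_d\in H^5(\Omega)$, and suppose that the control reaches a bound transversally at some interior point. Then all five bounds are matched from below on every mesh family that is quasi-uniform of size $h$ near that point. This includes meshes fitted to the active set (Theorem \ref{lower}).
\item On arbitrary shape-regular meshes the control error is $O(h)$ for $L^2$ data. It is $O(h^{3/2})$ under the hypothesis of \eqref{zhu} (Theorem \ref{general}).
\end{itemize}
The proofs use the product structure of $\Omega$, and all integrals in the scheme are taken to be exact.

Section \ref{s2} recalls the optimality condition and proves the regularity results. Section \ref{s3} introduces the scheme and its approximation properties. The upper and lower error bounds are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} gives two analytic examples that illustrate the hypotheses.

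\section{Optimality condition and regularity}\label{s2}

Throughout, $s=\alpha/2\in(\frac12,1)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product. Positive constants $c,C$ never depend on $h$, and $\simeq$ denotes a two-sided bound. Tensor products are Hilbert tensor products, with the first factor acting in $x$.

Let $\cV$ be the closure of $C_0^\infty(\Omega)$ in $H^s(\R^2)$. It consists of all functions in $H^s(\R^2)$ supported in $\overline\Omega$. Set
\[
\varLambda(v,w)=\frac1{4\pi^2}\int_{\R^2}\ell(\xi)\,\hat v\,\overline{\hat w}\,d\xi,\qquad \|v\|_{eng}=\varLambda(v,v)^{1/2}.
\]
On $\cV$ this norm is equivalent to the norms of $H^s(\R^2)$ and $H^s(\Omega)$. Define $S:L^2(\Omega)\to\cV$ by $\varLambda(Sf,\chi)=(f,\chi)$ for all $\chi\in\cV$. The operator $S$ is self-adjoint in $L^2(\Omega)$. By strict convexity the OCP has a unique solution, and it is characterized by (see \cite{Hinze,Zhu})
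\begin{equation}\label{opt}
u=S(g+q),\qquad p=S(u-u_d),\qquad(\gamma q+p,\tilde q-q)\ge0\quad\forall\tilde q\in\mathscr K.
\end{equation}
The inequality is equivalent to $q=P_{\mathscr K}(-p/\gamma)$, where $P_{\mathscr K}(w)=\max\{v_1,\min\{w,v_2\}\}$.

We measure regularity in a logarithmic variable. For $x\in I$ let
\[
\omega=x(1-x),\qquad t=\log\frac{x}{1-x}\in\R .
\]
Then $dx=\omega\,dt$, $\omega\simeq e^{-|t|}$ and $|\partial_t^j\omega^\theta|\le C_{j,\theta}\,\omega^\theta$. For $r,\theta\ge0$, let $H^{r,\theta}$ be the space of functions on $I$ with finite norm
\[
\|v\|_{r,\theta}=\|\omega^{1/2-\theta}v\|_{H^r(\R_t)} .
\]
These spaces decrease as $r$ or $\theta$ increases, and $H^{0,0}=L^2(I)$. Since $\partial_t=\omega\partial_x$, for integers $j\ge0$ we have
\begin{equation}\label{integer}
\|v\|_{j,\theta}\simeq\sum_{i\le j}\|\omega^{i-\theta}\partial_x^iv\|_{L^2(I)}.
\end{equation}

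On $\Omega$ we make this change in both variables and put $\varpi=\omega(x)^{1/2}\omega(y)^{1/2}$. Define
\[
X^r=\{f:\varpi f\in H^r(\R^2_t)\}\quad(r\ge0),\qquad X^r_\infty=\{f:\varpi f\in B^r_{2,\infty}(\R^2_t)\}\quad(r>0).
\]
Recall that $F\in B^r_{2,\infty}$ means that $F\in L^2$ and $\|\hat F\|_{L^2(|\xi|>R)}\le CR^{-r}$ for $R\ge1$. We have
\[
X^r=(H^{r,0}\otimes L^2)\cap(L^2\otimes H^{r,0}),
\]
and $X^r_\infty$ is a real interpolation space between $X^{r'}$ and $X^{r''}$ for $r'<r<r''$. By \eqref{integer} and interpolation, $H^r(\Omega)\subset X^r$, with no boundary conditions. Likewise, multiplication by a function in $C_0^\infty(\Omega)$ maps $X^r$ and $X^r_\infty$ into $H^r(\R^2)$ and $B^r_{2,\infty}(\R^2)$ in the original variables.

Let $\widetilde H^s(I)$ be the closure of $C_0^\infty(I)$ in $H^s(\R)$, and let $a(v,w)=(|D|^sv,|D|^sw)_{L^2(\R)}$ on this space. Denote by $A$ the associated self-adjoint operator in $L^2(I)$. The first lemma combines two classical facts: the M\"obius covariance of Riesz kernels, and the action of $|D|^\alpha$ on powers on a half-line (see, e.g., \cite[Lemma A.1]{DR}). We include the calculation.

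\begin{lemma}\label{symbol}
Let $m(\xi)=\pi^{-1}\cosh(\pi\xi)\,\Gamma(\frac12+s+i\xi)\,\Gamma(\frac12+s-i\xi)$. For $V\in C_0^\infty(\R_t)$,
\begin{equation}\label{conj}
|D_x|^{2s}(\omega^{s-1/2}V)=\omega^{-s-1/2}\,m(D_t)V\quad\text{on }I.
\end{equation}
The function $m$ is holomorphic and has no zeros in $|\operatorname{Im}\xi|<\frac12$, and $|m(\xi)|\simeq\langle\xi\rangle^{2s}$ on every smaller closed strip. Consequently $\widetilde H^s(I)=H^{s,s}$ and $a(v,v)\simeq\|v\|_{s,s}^2$.
\end{lemma}

\begin{proof}
For fixed $V$ and $x$, both sides of \eqref{conj} are holomorphic in $s$ for $\operatorname{Re}s>-\frac12$. It therefore suffices to prove the identity for $-\frac12<s<0$. In this range $|D|^{2s}$ is convolution with $c_s|x|^{-1-2s}$, where $c_s=-\pi^{-1}\Gamma(1+2s)\sin\pi s$. We have
\[
|x-x'|=\omega(x)^{1/2}\omega(x')^{1/2}\,\big|2\sinh\tfrac{t-t'}2\big| .
\]
So the left side of \eqref{conj} is $\omega^{-s-1/2}$ times the convolution of $V$ with $c_s|2\sinh\frac t2|^{-1-2s}$. By Euler's beta integral and the reflection formula, this kernel has the Fourier transform
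\[
c_s\Gamma(-2s)\sum_\pm\frac{\Gamma(\frac12+s\pm i\xi)}{\Gamma(\frac12-s\pm i\xi)}=2c_s\Gamma(-2s)\cos(\pi s)\,m(\xi)=m(\xi).
\]
This proves \eqref{conj}. The properties of $m$ follow from its formula and Stirling's formula. For $v=\omega^{s-1/2}V$, identity \eqref{conj} gives $a(v,v)=(m(D_t)V,V)_{L^2(\R)}$. Since $m>0$ on $\R$, the last assertion follows by density.
\end{proof}

\begin{lemma}\label{resolvent}
Let $r\ge0$ and $0\le\theta<\frac12$. For $\lambda>0$ and $f\in H^{r,0}$, the function $v=(A+\lambda)^{-1}f$ satisfies
\[
\|v\|_{r+2s,s+\theta}+\lambda^{1/2}\|v\|_{r+s,s}\le C\|f\|_{r,0},
\]
with $C$ independent of $\lambda$ and $f$.
\end{lemma}

\begin{proof}
Put $V=\omega^{1/2-s}v$ and $F=\omega^{1/2}f$. All norms and derivatives in this proof refer to $t$. By Lemma \ref{symbol},
\begin{equation}\label{teq}
m(D)V+\lambda\omega^{2s}V=\omega^sF.
\end{equation}
The powers of $\omega$ in \eqref{teq} have bounded derivatives of all orders, so a bootstrap gives $V\in H^{r+2s}(\R)$.

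Let $r$ be an integer and $0\le j\le r$. Differentiating \eqref{teq} $j$ times, we obtain
\[
m(D)V^{(j)}+\lambda\omega^{2s}V^{(j)}=\omega^sF_j,\qquad|F_j|\le C\sum_{i\le j}|F^{(i)}|+C\sum_{i<j}\lambda\omega^s|V^{(i)}|.
\]
Testing with $\lambda V^{(j)}$ gives $\lambda\|V^{(j)}\|_{H^s}^2+\|\lambda\omega^sV^{(j)}\|^2\le C\|F_j\|^2$. Induction on $j$ yields
\begin{equation}\label{lam}
\lambda^{1/2}\|V\|_{H^{r+s}}+\|\lambda\omega^sV\|_{H^r}\le C\|F\|_{H^r}.
\end{equation}
By interpolation, \eqref{lam} holds for all real $r\ge0$. This bounds the second term in the lemma.

Next write $m(D)V=G$ with $G=\omega^s(F-\lambda\omega^sV)$. Since $\theta<s$, \eqref{lam} gives $\|e^{\pm\theta t}G\|_{H^r}\le C\|F\|_{H^r}$. By Lemma \ref{symbol} we may shift the contour in the inverse Fourier transform:
\[
e^{\pm\theta t}m(D)^{-1}G=m(D\pm i\theta)^{-1}(e^{\pm\theta t}G).
\]
This holds first for $G\in C_0^\infty(\R)$ and then by density. Hence $\|e^{\pm\theta t}V\|_{H^{r+2s}}\le C\|F\|_{H^r}$. Finally, $\omega^{-\theta}/\cosh\theta t$ is bounded together with all its derivatives. Therefore $\|\omega^{-\theta}V\|_{H^{r+2s}}\le C\|F\|_{H^r}$.
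\end{proof}

\begin{theorem}\label{shift}
Let $r\ge0$ and $0\le\theta<\frac12$. For all $f\in X^r$,
\begin{equation}\label{mixed}
\|Sf\|_{H^{r+2s,s+\theta}\otimes L^2}+\|Sf\|_{H^{r+s,s}\otimes H^{s,s}}\le C\|f\|_{X^r},
\end{equation}
and the same holds with the two factors exchanged. In particular, $S$ maps $X^r$ boundedly into $X^{r+\alpha}$. For $r>0$ it also maps $X^r_\infty$ boundedly into $X^{r+\alpha}_\infty$.
\end{theorem}

\begin{proof}
Let $\{\varphi_i\}$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $\lambda_i>0$. Write $f=\sum f_i(x)\varphi_i(y)$ and $Sf=\sum w_i(x)\varphi_i(y)$. Testing the equation with products $\chi(x)\varphi_i(y)$ gives
\begin{equation}\label{modes}
(\kappa_1A+\kappa_2\lambda_i)w_i=f_i .
\end{equation}
By Lemma \ref{symbol}, the square of the left side of \eqref{mixed} is equivalent to
\[
\sum_i\big(\|w_i\|_{r+2s,s+\theta}^2+\lambda_i\|w_i\|^2_{r+s,s}\big).
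\]
Lemma \ref{resolvent} bounds this sum by $C\sum_i\|f_i\|_{r,0}^2\le C\|f\|_{X^r}^2$. The argument is symmetric in $x$ and $y$. The first term of \eqref{mixed} and its counterpart control the $X^{r+\alpha}$ norm. The last assertion follows by real interpolation.
\end{proof}

The smoothness of the control is limited by $P_{\mathscr K}$. The threshold $3/2$ for the positive part of a function is known \cite{BM,Sav}, and the convexity argument below is in the spirit of Savar\'e \cite{Sav}.

\begin{lemma}\label{control}
If $g\in L^2(\Omega)$ and $u_d\in X^{2-\alpha}$, then $q\in X^{3/2}_\infty$.
\end{lemma}

\begin{proof}
Theorem \ref{shift} gives $u\in X^\alpha\subset X^{2-\alpha}$, and then $p\in X^2$. The weight $\varpi$ is a positive Schwartz function on $\R^2_t$, and
\[
\varpi q=v_1\varpi+W_1^+-W_2^+,\qquad W_i=\varpi(-p/\gamma-v_i)\in H^2(\R_t^2).
\]
So it suffices to show that $W\in H^2(\R^2)$ implies $W^+\in B^{3/2}_{2,\infty}(\R^2)$.

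First let $W\in H^2(\R)$. Put $\Phi(z)=\frac12(z+\sqrt{z^2+\varepsilon^2})$ and $\phi=(\Phi(W))'$. Since $0\le\Phi'\le1$ and $\Phi''\ge0$, we have $|\phi|\le|W'|$ and $\phi'\ge-|W''|$. Thus $|\phi'|\le\phi'+2|W''|$. On $J=(i,i+2)$ this gives
\[
\|\phi\|_{L^\infty(J)}+\|\phi'\|_{L^1(J)}\le C\|W\|_{H^2(J)}.
\]
For $0<\tau\le1$ it follows that
\[
\int_i^{i+1}|\phi(t+\tau)-\phi(t)|^2dt\le2\tau\|\phi\|_{L^\infty(J)}\|\phi'\|_{L^1(J)}\le C\tau\|W\|_{H^2(J)}^2 .
\]
Sum over $i\in\mathbb Z$, let $\varepsilon\to0$, and apply the result on almost every coordinate line in $\R^2$. We obtain, for $W\in H^2(\R^2)$,
\[
\int_{\R^2}|e^{i\tau\xi_l}-1|^2\xi_l^2\,|\widehat{W^+}|^2\,d\xi\le C\tau\|W\|_{H^2(\R^2)}^2,\qquad l=1,2.
\]
For $|\xi_l|>R\ge2$, the mean of $|e^{i\tau\xi_l}-1|^2$ over $0<\tau<2/R$ is at least $1$. Hence $\int_{|\xi_l|>R}|\widehat{W^+}|^2d\xi\le CR^{-3}$, as required.
\end{proof}

\section{Fully discrete Galerkin FE scheme}\label{s3}

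Let $\mathcal T_h$ be a conforming triangulation of $\Omega$, and let $\mathbb P_k$ denote the polynomials of total degree at most $k$, where $k\ge1$. Set
\[
\cV_h=\{\chi\in C(\overline\Omega):\chi|_K\in\mathbb P_k\ \ \forall K\in\mathcal T_h,\ \ \chi|_{\partial\Omega}=0\}\subset\cV .
\]
Define $S_hf\in\cV_h$ by $\varLambda(S_hf,\chi)=(f,\chi)$ for all $\chi\in\cV_h$. The variationally discretized OCP has a unique solution, characterized by
\begin{equation}\label{opth}
u_h=S_h(g+q_h),\qquad p_h=S_h(u_h-u_d),\qquad(\gamma q_h+p_h,\tilde q-q_h)\ge0\quad\forall\tilde q\in\mathscr K.
\end{equation}
Thus $q_h=P_{\mathscr K}(-p_h/\gamma)$. For $k=1$ this is the scheme of \cite{Zhu}. We write $T_h=S-S_h$, so that
\[
\|T_hf\|_{eng}=\min_{\chi\in\cV_h}\|Sf-\chi\|_{eng}.
\]

We use two kinds of meshes. For a \emph{shape-regular} family, $h$ is the largest element diameter. For the \emph{$\mu$-graded} family, fix $\mu\ge1$, let $n\ge2$ and $h=1/n$, and put
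\[
x_i=\tfrac12(i/n)^\mu,\qquad x_{2n-i}=1-x_i,\qquad0\le i\le n.
\]
Use these points in both directions, and cut each rectangle along either diagonal. The largest diameter is then comparable to $h$, and $\dim\cV_h=(2nk-1)^2$. Every mesh interval $J\subset I$ other than the first and the last satisfies
\begin{equation}\label{size}
|J|\le Ch\,\omega(x)^{1-1/\mu}\qquad\forall x\in J.
\end{equation}

\begin{lemma}\label{apx0}
On a shape-regular family, $\|T_hf\|_{eng}\le Ch^{1/2}\|f\|$ for all $f\in L^2(\Omega)$. If also $Sf\in H^{1+s}(\Omega)$, then $\|T_hf\|_{eng}\le Ch\|Sf\|_{H^{1+s}(\Omega)}$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.1]{BN} on the interval $I$. For $s>\frac12$ it states that $A^{-1}$, followed by extension by zero, is bounded from $L^2(I)$ into $B^{s+1/2}_{2,\infty}(\R)$. In \eqref{modes} we have $\kappa_1\|Aw_i\|\le\|f_i\|$. So $w=Sf$ satisfies
\[
\int_{|\xi_1|>R}|\hat w|^2d\xi=2\pi\sum_i\int_{|\xi_1|>R}|\hat w_i|^2d\xi_1\le CR^{-2s-1}\|f\|^2,
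\]
and the same holds for $\xi_2$. Thus $\|w\|_{B^{s+1/2}_{2,\infty}(\R^2)}\le C\|f\|$. In particular, $w\in H_0^1(\Omega)$.

The Scott--Zhang operator $\Pi$ \cite{SZ} preserves zero boundary values and satisfies
\[
\|v-\Pi v\|+h\|v-\Pi v\|_{H^1(\Omega)}\le Ch^r\|v\|_{H^r(\Omega)},\qquad r=1,2.
\]
By real interpolation this holds for $1<r<2$ with the norm of $B^r_{2,\infty}(\Omega)$ on the right. Take $r=s+\frac12$ and $r=s+1$, and apply the inequality $\|v\|_{eng}\le C\|v\|^{1-s}\|v\|_{H^1(\Omega)}^s$ to $v=w-\Pi w\in H_0^1(\Omega)$.
\end{proof}

On graded meshes the boundary causes no loss. In the proof below, the estimate on a single rectangle uses the idea of anisotropic interpolation theory \cite{AD}, namely to apply the Bramble--Hilbert lemma to a partial derivative.

\begin{lemma}\label{apx1}
Let $s\le\rho\le k+1-s$ and $\mu>2\rho$. On the $\mu$-graded family,
\[
\|T_hf\|_{eng}\le Ch^\rho\|f\|_{X^{\rho-s}}\qquad\forall f\in X^{\rho-s}.
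\]
\end{lemma}

\begin{proof}
\emph{Step 1: diagonal norms.} Let $\{\Psi_\lambda\}$ be an orthonormal basis of $L^2(\R_t)$ consisting of compactly supported $C^{k+2}$ wavelets of levels $l\ge0$ and scaling functions of level $0$. If $\Psi_\lambda$ has level $l$ and translation index $i$, put
\[
t_\lambda=2^{-l}i,\qquad a_\lambda=2^l,\qquad b_\lambda=e^{|t_\lambda|}.
\]
The support of $\Psi_\lambda$ lies within a fixed distance of $t_\lambda$. For $0\le r\le k+1$ we have $\|V\|_{H^r}^2\simeq\sum a_\lambda^{2r}|(V,\Psi_\lambda)|^2$, see \cite{Mey}. The functions $\psi_\lambda=\omega^{-1/2}\Psi_\lambda$ form an orthonormal basis of $L^2(I)$. We claim that for $\theta\ge0$,
\begin{equation}\label{diag}
\|v\|_{r,\theta}^2\simeq\sum_\lambda a_\lambda^{2r}b_\lambda^{2\theta}|(v,\psi_\lambda)|^2 .
\end{equation}
Let $V=\omega^{1/2}v$, and let $V_i$ be the part of its expansion with $t_\lambda\in[i,i+1)$. Let $\phi_i=\phi_0(\cdot-i)$ be a smooth cutoff equal to $1$ on the supports of these wavelets. Then $\|V_i\|_{H^r}\le C\|\phi_iV\|_{H^r}$, and
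\[
\|\omega^{-\theta}V\|_{H^r}^2\le C\sum_ie^{2\theta|i|}\|V_i\|_{H^r}^2\le C\sum_ie^{2\theta|i|}\|\phi_iV\|_{H^r}^2\le C\|\omega^{-\theta}V\|_{H^r}^2 .
\]
The outer inequalities express the boundedness of the maps $(W_i)\mapsto\sum e^{-\theta|i|}\omega^{-\theta}\phi_iW_i$ and $W\mapsto(e^{\theta|i|}\omega^\theta\phi_iW)_i$ between $\ell^2(H^r)$ and $H^r$. This follows from the Leibniz rule and bounded overlap for integer $r$, and by interpolation otherwise. So \eqref{diag} holds, and it carries over to tensor products.

For $v=\sum v_{\lambda\nu}\psi_\lambda(x)\psi_\nu(y)$ and $\tau\ge0$, define
\[
d_{\lambda\nu}=a_\lambda b_\lambda^{1/\mu}+a_\nu b_\nu^{1/\mu},\qquad e_{\lambda\nu}=(a_\lambda b_\lambda)^s+(a_\nu b_\nu)^s,\qquad[v]_\tau^2=\sum d_{\lambda\nu}^{2\tau}e_{\lambda\nu}^2|v_{\lambda\nu}|^2 .
\]
Lemma \ref{symbol} gives $[v]_0\simeq\|v\|_{eng}$. Put $\theta=\rho/\mu$, so that $\theta<\frac12<s$. Up to a constant, $d_{\lambda\nu}^\rho e_{\lambda\nu}$ is bounded by
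\[
a_\lambda^{\rho+s}b_\lambda^{s+\theta}+a_\lambda^\rho b_\lambda^s(a_\nu b_\nu)^s
\]
plus the same expression with $\lambda$ and $\nu$ exchanged. Theorem \ref{shift} with $r=\rho-s$ therefore gives
\begin{equation}\label{Y}
[Sf]_\rho\le C\|f\|_{X^{\rho-s}}.
\end{equation}

\emph{Step 2: truncation.} Let $w$ be the finite part of the expansion of $Sf$ with $d_{\lambda\nu}\le c_*/h$. Each $\psi_\lambda$ occurring in $w$, in either variable, has $b_\lambda\le(c_*/h)^\mu$. So $\omega\ge c(h/c_*)^\mu$ on its support. We fix $c_*$ so small that all these functions vanish on the first and last mesh intervals. With $\bar\rho=k+1-s$ we have
\begin{equation}\label{trunc}
\|Sf-w\|_{eng}\le Ch^\rho[Sf]_\rho,\qquad[w]_{\bar\rho}\le Ch^{\rho-\bar\rho}[Sf]_\rho .
\end{equation}
Let $\Pi_hw\in\cV_h$ be the Lagrange interpolant at the equispaced nodes. By \eqref{Y} and \eqref{trunc}, it remains to prove that $\|w-\Pi_hw\|_{eng}\le Ch^{\bar\rho}[w]_{\bar\rho}$. By symmetry it suffices to treat the part
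\[
|v|_x^2=\int_Ia\big(v(\cdot,y),v(\cdot,y)\big)\,dy
\]
of the energy. Let $\Pi_y$ be piecewise interpolation of degree $k$ in $y$ alone, again at equispaced nodes. We split
\[
w-\Pi_hw=(w-\Pi_yw)+z,\qquad z=\Pi_yw-\Pi_hw .
\]

\emph{Step 3: the first term.} Let $v$ lie in the span of the functions $\psi_\nu$ occurring in $w$. The 1D interpolation estimate, \eqref{size} and \eqref{integer} give
\[
\|v-\Pi_yv\|\le Ch^j\|v\|_{j,j/\mu},\qquad j=k,\ k+1.
\]
By \eqref{diag}, the norms on the right are weighted $\ell^2$ norms with weights $(a_\nu b_\nu^{1/\mu})^j$. Interpolation of the weights gives the same bound with $j=\bar\rho$. Tensoring with the identity on $H^{s,s}$, we obtain
\begin{equation}\label{first}
|w-\Pi_yw|_x\le Ch^{\bar\rho}\|w\|_{H^{s,s}\otimes H^{\bar\rho,\bar\rho/\mu}}\le Ch^{\bar\rho}[w]_{\bar\rho}.
\end{equation}

\emph{Step 4: the second term.} Consider the map $w\mapsto z$ on the reference square cut along a diagonal. It annihilates $\mathbb P_k$. It also annihilates every function of $y$ alone, because all nodes lie on the lines $y=l/k$. Subtracting $w(0,y)$ and using the trace theorem, we get
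\[
\|\partial_xz\|\le C\sum_{l=0}^k\|\partial_xw(\cdot,l/k)\|_{L^2(0,1)}\le C\|\partial_xw\|_{H^1}.
\]
Since $\partial_x\mathbb P_k=\mathbb P_{k-1}$, the Bramble--Hilbert lemma replaces the right side by $C|\partial_xw|_{H^k}$. Scaling to a mesh rectangle $R=J\times J'$ gives
\begin{equation}\label{local}
\|\partial_xz\|_{L^2(R)}\le C\sum_{i+j=k+1,\ i\ge1}|J|^{i-1}|J'|^j\,\|\partial_x^i\partial_y^jw\|_{L^2(R)} .
\end{equation}

The two interpolants agree on the vertical mesh lines, so $z$ vanishes there. If $v\in H_0^1(I)$ vanishes at all mesh points, then
\begin{equation}\label{loc}
\|v\|^2_{H^\tau(\R)}\le C\sum_J|J|^{2-2\tau}\|v'\|_{L^2(J)}^2,\qquad0\le\tau\le1 .
\end{equation}
For $\tau=0,1$ this follows from Poincar\'e's inequality on each $J$. The other cases follow by interpolating the weights in the direct sum of the spaces $H_0^1(J)$.

Both $w$ and $z$ vanish on the rectangles that touch $\partial\Omega$. Combining \eqref{loc} for $\tau=s$ with \eqref{local}, \eqref{size} and \eqref{integer}, we find
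\begin{align*}
|z|_x&\le Ch^{\bar\rho}\sum_{i+j=k+1,\ i\ge1}\big\|\omega(x)^{(i-s)(1-1/\mu)}\omega(y)^{j(1-1/\mu)}\partial_x^i\partial_y^jw\big\|\\
&\le Ch^{\bar\rho}\sum_{i+j=k+1,\ i\ge1}\|w\|_{H^{i,s+(i-s)/\mu}\otimes H^{j,j/\mu}} .
\end{align*}
By \eqref{diag}, the weight of the last norm is
\[
(a_\lambda b_\lambda)^s(a_\lambda b_\lambda^{1/\mu})^{i-s}(a_\nu b_\nu^{1/\mu})^j\le e_{\lambda\nu}d_{\lambda\nu}^{\bar\rho},
\]
where we used $i>s$. Hence $|z|_x\le Ch^{\bar\rho}[w]_{\bar\rho}$. Together with \eqref{first}, this completes the proof.
\end{proof}

\begin{lemma}\label{apx2}
Let $j\in\{1,2\}$ and $\mu>2\min\{k+1,\sigma_j\}-\alpha$. If $f\in X^{r_j}+X^{\sigma_j-\alpha}_\infty$, then on the $\mu$-graded family
\[
\|T_hf\|_{eng}\le C(f)\,h^{-s}\cE_j(h).
\]
\end{lemma}

\begin{proof}
For $f\in X^{r_j}$, apply Lemma \ref{apx1} with $\rho=r_j+s$.

Let $f\in X_\infty^{\sigma_j-\alpha}$. Define $f^h$ by truncating the Fourier transform of $\varpi f$, in the variables $t$, to $|\xi|\le1/h$. Then $\|f-f^h\|\le Ch^{\sigma_j-\alpha}$. Lemma \ref{apx1} with $\rho=s$ gives $\|T_h(f-f^h)\|_{eng}\le Ch^{\sigma_j-s}$.

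If $\sigma_j\ge k+1$, take $\rho=k+1-s$. Otherwise take $\sigma_j-s<\rho<\min\{\mu/2,k+1-s\}$. Summation over dyadic frequency shells gives
\[
\|f^h\|_{X^{\rho-s}}\le C\begin{cases}1,&\sigma_j>k+1,\\|\log h|^{1/2},&\sigma_j=k+1,\\h^{\sigma_j-s-\rho},&\sigma_j<k+1.\end{cases}
\]
Lemma \ref{apx1} applied to $f^h$ now gives the result.
\end{proof}

\section{Error estimates}\label{s4}

From now on, constants may depend on the data. Let $(q,p,u)$ solve \eqref{opt}, and let $(q_h,p_h,u_h)$ solve \eqref{opth}. Put $f_1=g+q$, $f_2=u-u_d$ and
\[
e_j=\|T_hf_j\|_{eng},\qquad\eta_1=\sup_{\|\phi\|=1}\|T_h\phi\|_{eng},\qquad\eta_2=\eta_1^3+\sup_{\|\phi\|=1}\|T_hS\phi\|_{eng}.
\]
The next lemma combines Hinze's argument \cite{Hinze} with Aubin--Nitsche duality. The state error enters the control error only through the factor $\eta_2$. This allows the control to converge faster than the state.

\begin{lemma}\label{abstract}
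On every mesh,
\begin{align*}
\|q-q_h\|+\|p-p_h\|&\le C(\eta_1e_2+\eta_2e_1),\\
\|u-u_h\|&\le\eta_1e_1+C\|q-q_h\|,\\
\|u-u_h\|_{eng}&\le e_1+C\|q-q_h\|,\\
\|p-p_h\|_{eng}&\le e_2+(\eta_1\eta_2)^{1/2}e_1+C\|q-q_h\|.
\end{align*}
\end{lemma}

\begin{proof}
Galerkin orthogonality gives $(T_hf,\phi)=\varLambda(T_hf,T_h\phi)$. Hence
\begin{equation}\label{dual}
\|T_hf\|\le\eta_1\|T_hf\|_{eng}.
\end{equation}
It also gives $(ST_hf_1,\phi)=\varLambda(T_hf_1,T_hS\phi)$. Using \eqref{dual} twice, we get $\|T_h^2f_1\|\le\eta_1^3e_1$. Since $S_hT_h=ST_h-T_h^2$, it follows that
\begin{equation}\label{neg}
\|S_hT_hf_1\|\le\eta_2e_1,\qquad\|S_hT_hf_1\|_{eng}^2=(T_hf_1,S_hT_hf_1)\le\eta_1\eta_2e_1^2 .
\end{equation}
Subtracting \eqref{opth} from \eqref{opt}, we obtain
\begin{equation}\label{split}
u-u_h=T_hf_1+S_h(q-q_h),\qquad p-p_h=T_hf_2+S_hT_hf_1+S_h^2(q-q_h).
\end{equation}
Test the two variational inequalities with $q_h$ and $q$ respectively, and add them. This gives
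\[
\gamma\|q-q_h\|^2\le-(p-p_h,q-q_h)=-(T_hf_2+S_hT_hf_1,q-q_h)-\|S_h(q-q_h)\|^2 .
\]
Therefore $\gamma\|q-q_h\|\le\eta_1e_2+\eta_2e_1$. The remaining bounds follow from \eqref{dual}--\eqref{split} and $\|S_h\phi\|+\|S_h\phi\|_{eng}\le C\|\phi\|$.
\end{proof}

We first apply the lemma in the setting of \eqref{zhu}.

\begin{theorem}\label{general}
Let the meshes be shape-regular and $g,u_d\in L^2(\Omega)$. Then
\[
\|q-q_h\|+\|p-p_h\|+\|u-u_h\|+h^{1/2}\big(\|p-p_h\|_{eng}+\|u-u_h\|_{eng}\big)\le Ch .
\]
If in addition $p,u\in H^{1+\alpha/2}(\Omega)$, the right side can be replaced by $Ch^{3/2}$.
\end{theorem}

\begin{proof}
Lemma \ref{apx0} gives $\eta_1+\eta_2\le Ch^{1/2}$. It also gives $e_1+e_2\le Ch^{1/2}$ in the first case and $e_1+e_2\le Ch$ in the second. Insert these bounds into Lemma \ref{abstract}.
\end{proof}

We can now prove the main result. Recall the notation \eqref{rates} and the inclusion $H^r(\Omega)\subset X^r$.

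\begin{theorem}\label{main}
Let $k\ge1$, $g\in X^{r_1}$ and $u_d\in X^{r_2}$. On the $\mu$-graded family with
\begin{equation}\label{grading}
\mu>2\min\{k+1,\sigma_2\}-\alpha,
\end{equation}
the errors satisfy
\begin{align}
\|q-q_h\|+\|p-p_h\|+h^{\alpha/2}\|p-p_h\|_{eng}&\le C\cE_2(h),\label{m1}\\
\|u-u_h\|+h^{\alpha/2}\|u-u_h\|_{eng}&\le C\cE_1(h).\label{m2}
\end{align}
In particular, if $k=1$, $g,u_d\in H^{2-\alpha}(\Omega)$ and $\mu>4-\alpha$ (for instance $\mu=3$), then
\[
\|q-q_h\|+\|p-p_h\|+\|u-u_h\|\le Ch^2,\qquad\|p-p_h\|_{eng}+\|u-u_h\|_{eng}\le Ch^{2-\alpha/2}.
\]
\end{theorem}

\begin{proof}
Since $r_2\ge2-\alpha$, Lemma \ref{control} gives $q\in X^{3/2}_\infty$. Thus $f_1\in X^{r_1}+X_\infty^{\sigma_1-\alpha}$. Since $r_1+\alpha\ge r_2$, Theorem \ref{shift} gives
\[
f_2=(Sg-u_d)+Sq\in X^{r_2}+X_\infty^{\sigma_2-\alpha}.
\]
By Lemma \ref{apx2}, $e_j\le Ch^{-s}\cE_j$ for $j=1,2$.

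Condition \eqref{grading} allows both $\rho=s$ and $\rho=\min\{3s,k+1-s\}$ in Lemma \ref{apx1}. Since $\|S\phi\|_{X^{2s}}\le C\|\phi\|$, we obtain
\[
\eta_1\le Ch^s,\qquad\eta_2\le Ch^{\min\{3s,k+1-s\}} .
\]
From \eqref{rates} we read off that $\cE_1\le Ch^2$, $\cE_2\le C\cE_1$ and $h^\alpha\cE_1\le C\cE_2$. Consequently
\[
\eta_1e_j\le C\cE_j,\qquad\eta_2e_1\le C(h^\alpha+h^{k+1-\alpha})\cE_1\le C(\cE_2+h^{k+1})\le C\cE_2,
\]
and
\[
(\eta_1\eta_2)^{1/2}e_1\le C(\cE_1\cE_2)^{1/2}\le Ch^{-s}\cE_2 .
\]
Lemma \ref{abstract} now gives \eqref{m1} and \eqref{m2}. For $k=1$ we have $\sigma_j>2$, so $r_j=2-\alpha$ and $\cE_j=h^2$.
\end{proof}

\section{Lower bounds}\label{s5}

In this section we assume that $g\in X^3$ and $u_d\in X^5$. We also assume that the control reaches a bound transversally:
\begin{equation}\label{trans}
-p(z_0)/\gamma\in\{v_1,v_2\}\quad\text{and}\quad\nabla p(z_0)\ne0\qquad\text{for some }z_0\in\Omega .
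\end{equation}
Write $w_1=u$ and $w_2=p$. Lemma \ref{control} and Theorem \ref{shift} give $w_j\in X_\infty^{\sigma_j}$. Since $\sigma_2>3$, we have $p\in C^2(\Omega)$, so \eqref{trans} is meaningful. Changing all signs if necessary, we assume that the bound is $v_1$.

Near $z_0$ the level set $\{-p/\gamma=v_1\}$ is a $C^2$ arc $\Sigma$. Let $\delta(z)=\dist(z,\Sigma)$. For a small disc $U$ centered at $z_0$, put $U^+=U\cap\{-p/\gamma>v_1\}$. Fix a cutoff $\zeta=\zeta_1(x)\zeta_2(y)\in C_0^\infty(\Omega)$ that equals $1$ near $z_0$.

\begin{lemma}\label{param}
For $j=1,2$, we have $\zeta w_j=(1+\cL)^{-j}(\zeta q)+R_j$ with $R_j\in H^{9/4+j\alpha}(\R^2)$. Here $(1+\cL)^{-1}$ is the Fourier multiplier on $\R^2$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{comm}
w\in\cV\cap X^r,\ \ r\ge\alpha\quad\Longrightarrow\quad[\cL,\zeta]w\in H^{r+1-\alpha}(\R^2).
\end{equation}
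By symmetry it suffices to consider $[|D_x|^\alpha,\zeta_1](\zeta_2w)$. Choose $\tilde\zeta_1\in C_0^\infty(I)$ equal to $1$ near the support of $\zeta_1$. Then $\tilde\zeta_1\zeta_2w\in H^r(\R^2)$. We have
\[
\big||\xi_1|^\alpha-|\xi_1'|^\alpha\big|\le C\langle\xi_1-\xi_1'\rangle^\alpha\langle\xi_1'\rangle^{\alpha-1},
\]
and $\hat\zeta_1$ decays rapidly. By the inequalities of Peetre and Young, the commutator therefore maps $H^r(\R^2)$ into $H^{r+1-\alpha}(\R^2)$. The remaining contribution is $-\zeta_1|D_x|^\alpha(1-\tilde\zeta_1)\zeta_2w$. The supports of $\zeta_1$ and $1-\tilde\zeta_1$ are separated, so the operator in $x$ has a smooth kernel and maps $L^2(I)$ into $H^r(\R)$. Since $\zeta_2w\in L^2(I)\otimes H^r(\R)$, this contribution lies in $H^r(\R^2)$. This proves \eqref{comm}.

On $\R^2$ we have
\begin{align*}
(1+\cL)(\zeta u)&=\zeta q+\big(\zeta g+\zeta u+[\cL,\zeta]u\big),\\
(1+\cL)(\zeta p)&=\zeta u+\big(-\zeta u_d+\zeta p+[\cL,\zeta]p\big).
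\end{align*}
Apply \eqref{comm} with $r=\sigma_j-\frac14$. The two brackets then lie in $H^{9/4}(\R^2)$ and $H^{9/4+\alpha}(\R^2)$, respectively. The lemma follows because $(1+\cL)^{-1}$ gains $\alpha$ derivatives.
\end{proof}

The next lemma shows that the kink of $q$ makes $u$ and $p$ singular as $\Sigma$ is approached from the inactive side alone. This is a nonlocal effect, and it is the reason why fitting the mesh to $\Sigma$ does not help.

\begin{lemma}\label{disc}
For every $\Theta\ge2$ there are a disc $U$ centered at $z_0$ and $c>0$ with the following property. Every disc $B=B(z,\varepsilon)\subset U^+$ with $2\varepsilon\le\delta(z)\le\Theta\varepsilon$ satisfies
\[
\dist_{L^2(B)}(w_j,\mathbb P_k)\ge c\,\varepsilon^{\sigma_j+1/2},\qquad j=1,2.
\]
\end{lemma}

\begin{proof}
Write $-\nabla p(z_0)/\gamma=\beta\mathbf n$ with $\beta>0$ and $|\mathbf n|=1$. Fix an even integer $M\ge\max\{8,k+1\}$ and a nonzero function $\phi\ge0$ in $C_0^\infty(B(0,1))$. Put
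\[
\psi=\partial_{\mathbf n}^M\phi,\qquad\psi_B=\varepsilon^{-2}\psi\big((\cdot-z)/\varepsilon\big).
\]
Then $\psi_B$ is orthogonal to $\mathbb P_k$ and $\|\psi_B\|=C/\varepsilon$. So it suffices to prove that $|(w_j,\psi_B)|\ge c\varepsilon^{1+j\alpha}$ when $U$ is small.

If this fails, there is a sequence of such discs with $z\to z_0$, $\varepsilon\to0$, $\delta(z)/\varepsilon\to\tau\in[2,\Theta]$ and
\begin{equation}\label{contra}
\varepsilon^{-1-j\alpha}(\zeta w_j,\psi_B)\to0 .
\end{equation}
We compute this limit using Lemma \ref{param}. With $r=\frac94+j\alpha<M$, the remainder satisfies
\[
|(R_j,\psi_B)|\le\|R_j\|_{H^r}\,\big\||D|^{-r}\psi_B\big\|\le C\varepsilon^{r-1}=o(\varepsilon^{1+j\alpha}).
\]

Let $G_t$, $t>0$, be the kernel of $e^{-t\cL}$ on $\R^2$. The function $G_1$ is a product of two 1D symmetric $\alpha$-stable densities. Each of these densities and each of its derivatives is $O(|x|^{-1-\alpha})$ at infinity \cite{Zol}. Since $\alpha>1$, $G_1$ and all its derivatives are integrable against $\langle Z\rangle$. Using scaling, and moving the $M$ derivatives onto $G_t$ for $t\ge1$, we get
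\begin{equation}\label{heat}
\int_{\R^2}\langle Z\rangle\,|G_t*\psi|\,dZ\le C(1+t)^{(1-M)/\alpha}.
\end{equation}
Set $q_\varepsilon(Z)=\varepsilon^{-1}\big((\zeta q)(z+\varepsilon Z)-v_1\big)$. The function $\zeta q$ is Lipschitz on $\R^2$ and equals $v_1$ on $\Sigma$ near $z_0$. Hence $|q_\varepsilon(Z)|\le C\langle Z\rangle$. Taylor's formula at the point of $\Sigma$ nearest to $z$ gives $q_\varepsilon(Z)\to\beta(\mathbf n\cdot Z+\tau)^+$.

For $j=1,2$ we have $(1+\cL)^{-j}=\int_0^\infty t^{j-1}e^{-t}e^{-t\cL}dt$. Moreover, $G_t*\psi$ has mean zero. Scaling, \eqref{heat} and dominated convergence yield
\begin{align*}
\varepsilon^{-1-j\alpha}\big((1+\cL)^{-j}(\zeta q),\psi_B\big)&=\int_0^\infty t^{j-1}e^{-\varepsilon^\alpha t}\int_{\R^2}q_\varepsilon\,(G_t*\psi)\,dZ\,dt\\
&\to\beta\int_0^\infty t^{j-1}\int_{\R^2}(\mathbf n\cdot Z+\tau)^+\,\partial_{\mathbf n}^M(G_t*\phi)\,dZ\,dt .
\end{align*}
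Let $\Phi(y)$ be the integral of $\phi$ over the line $\mathbf n\cdot Z+\tau=y$. Then $\Phi$ is smooth, nonnegative, nonzero and compactly supported in $[1,\infty)$. Two integrations by parts show that the inner integral equals $\partial_y^{M-2}\big(e^{-t\ell(\mathbf n)|D|^\alpha}\Phi\big)(0)$. Put $\nu=M-2-j\alpha>0$. Integrating in $t$ on the Fourier side, we find that the limit has absolute value
\[
\beta\,\ell(\mathbf n)^{-j}\,\big|(|D|^\nu\Phi)(0)\big|=\beta\,\ell(\mathbf n)^{-j}\,\frac{\Gamma(1+\nu)}\pi\Big|\sin\frac{\pi\nu}2\Big|\int_1^\infty y^{-1-\nu}\Phi(y)\,dy .
\]
Here we used the kernel of $|D|^\nu$ away from the origin. Neither $\alpha\in(1,2)$ nor $2\alpha\in(2,4)$ is an even integer. So the sine is nonzero, which contradicts \eqref{contra}.
\end{proof}

\begin{theorem}\label{lower}
Let $k\ge1$, $g\in X^3$ and $u_d\in X^5$, and assume \eqref{trans}. Suppose that every triangle meeting a fixed neighborhood of $z_0$ has diameter at most $C_0h$ and contains a disc of radius $c_0h$. Then for all sufficiently small $h$,
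\begin{align*}
\min\big\{\|q-q_h\|,\ \|p-p_h\|,\ h^{\alpha/2}\|p-p_h\|_{eng}\big\}&\ge c\,\cE_2(h),\\
\min\big\{\|u-u_h\|,\ h^{\alpha/2}\|u-u_h\|_{eng}\big\}&\ge c\,\cE_1(h).
\end{align*}
Every $\mu$-graded family satisfies this mesh condition. For such problems, each of the five estimates in \eqref{m1}--\eqref{m2} is therefore two-sided when \eqref{grading} holds.
\end{theorem}

\begin{proof}
We may assume that $c_0\le\frac12$. Take $\Theta=(2C_0+2)/c_0$ in Lemma \ref{disc}. Shrink $U$ so that it lies in the given neighborhood, $\zeta=1$ on $U$, and
\begin{equation}\label{gap}
q=-p/\gamma,\qquad q-v_1\ge c\delta,\qquad v_2-q\ge c\qquad\text{on }U^+ .
\end{equation}
Let $\mathcal T_h^*$ be the set of triangles contained in $U^+\cap\{\delta\ge h\}$, and let $D_h$ be their union. Let $U_0^+$ be the part of $U^+$ in the concentric disc of half the radius. For small $h$, the set $D_h$ contains $U_0^+\cap\{\delta\ge(C_0+1)h\}$. Define the seminorm
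\[
E(w)=\Big(\sum_{K\in\mathcal T_h^*}\dist_{L^2(K)}(w,\mathbb P_k)^2\Big)^{1/2}.
\]
We claim that
\begin{equation}\label{E}
E(w_j)\ge c\,\cE_j(h),\qquad j=1,2.
\end{equation}

\emph{Step 1: the case $\sigma_j<k+1$.} The strip $U_0^+\cap\{(C_0+1)h\le\delta\le(C_0+2)h\}$ has area at least $ch$. So it meets at least $c/h$ triangles of $\mathcal T_h^*$. Each of them contains a disc of radius $c_0h$ to which Lemma \ref{disc} applies. Hence $E(w_j)^2\ge ch^{-1}h^{2\sigma_j+1}$, which is \eqref{E}.

\emph{Step 2: the case $\sigma_j\ge k+1$.} Let $W_h$ be the Fourier truncation of $\zeta w_j\in B^{\sigma_j}_{2,\infty}(\R^2)$ to $|\xi|\le1/h$. Then $\|\zeta w_j-W_h\|\le Ch^{\sigma_j}$. Equivalence of norms on a reference triangle and scaling give
\[
h^{k+1}|W_h|_{H^{k+1}(K)}\le C\dist_{L^2(K)}(W_h,\mathbb P_k)+Ch^{k+2}|W_h|_{H^{k+2}(K)} .
\]
Squaring and summing over $\mathcal T_h^*$, we obtain
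\begin{equation}\label{sat}
h^{-k-1}E(w_j)\ge c|W_h|_{H^{k+1}(D_h)}-C\big(h|W_h|_{H^{k+2}(\R^2)}+h^{\sigma_j-k-1}\big).
\end{equation}
The last bracket tends to $0$ if $\sigma_j>k+1$, and it is bounded if $\sigma_j=k+1$. For any disc $B\subset D_h$ as in Lemma \ref{disc}, the Bramble--Hilbert lemma gives
\begin{equation}\label{ball}
c\varepsilon^{2\sigma_j+1}\le C\varepsilon^{2k+2}|W_h|^2_{H^{k+1}(B)}+C\|\zeta w_j-W_h\|_{L^2(B)}^2 .
\end{equation}

If $\sigma_j>k+1$, one fixed disc in \eqref{ball} shows that $|W_h|_{H^{k+1}(D_h)}\ge c$ for small $h$. Then \eqref{sat} gives \eqref{E}.

If $\sigma_j=k+1$, let $\varepsilon=4^{-i}$ lie between $h^{1/2}$ and a small fixed number. There are at least $c/\varepsilon$ disjoint discs of radius $\varepsilon$ in $U_0^+$ with centers on $\{\delta=2\varepsilon\}$. For small $h$ they lie in $D_h\cap\{\varepsilon<\delta<3\varepsilon\}$. Summing \eqref{ball} over these discs gives
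\[
|W_h|^2_{H^{k+1}(D_h\cap\{\varepsilon<\delta<3\varepsilon\})}\ge c-C(h/\varepsilon)^{2\sigma_j}\ge c/2 .
\]
These layers are disjoint, and there are at least $c|\log h|$ of them. So $|W_h|_{H^{k+1}(D_h)}\ge c|\log h|^{1/2}$, and \eqref{sat} gives \eqref{E} again.

\emph{Step 3: the state and costate.} Every $\chi\in\cV_h$ satisfies $\|w_j-\chi\|\ge E(w_j)$. Moreover, with $v=w_j-\chi$ and $K\in\mathcal T_h^*$,
\[
\dist_{L^2(K)}(w_j,\mathbb P_k)^2\le\dist_{L^2(K)}(v,\mathbb P_0)^2\le Ch^{2s}\int_K\int_K\frac{|v(z)-v(z')|^2}{|z-z'|^{2+2s}}\,dz\,dz' .
\]
Summation over $K$ gives $E(w_j)\le Ch^s\|w_j-\chi\|_{eng}$. By \eqref{E}, the four bounds for $u$ and $p$ follow.

\emph{Step 4: the control.} We show that for small $h$ and every $K\in\mathcal T_h^*$,
\begin{equation}\label{qK}
\|q-q_h\|_{L^2(K)}\ge\dist_{L^2(K)}(q,\mathbb P_k).
\end{equation}
On $K$ we have $q_h=P_{\mathscr K}(Q)$ with $Q=-p_h/\gamma\in\mathbb P_k$. By \eqref{gap} and $p\in C^2(\Omega)$, there is $Q_1\in\mathbb P_1$ with $|q-Q_1|\le Ch^2$ on $K$. So the right side of \eqref{qK} is at most $Ch^3$. Let $c_1>0$ be a small constant. If $\|q-q_h\|_{L^2(K)}\ge c_1h^2$, then \eqref{qK} holds for small $h$.

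Otherwise, Chebyshev's inequality gives $|q-q_h|\le Cc_1h$ on a set $K'\subset K$ with $|K'|\ge|K|/2$. By \eqref{gap}, the values of $q$ on $K$ are at distance at least $ch$ from both bounds. For small $c_1$ we therefore have $q_h=Q$ on $K'$, and so $|Q-Q_1|\le C(c_1h+h^2)$ on $K'$. The Remez inequality \cite{BG} states that $\sup_K|P|\le C_k\sup_{K'}|P|$ for all $P\in\mathbb P_k$. Hence $|Q-q|\le C(c_1h+h^2)$ on all of $K$. For small $c_1$ and $h$, this forces $v_1<Q<v_2$ on $K$. Thus $q_h=Q$ on $K$, and \eqref{qK} holds again.

Summing \eqref{qK} and using \eqref{gap} and \eqref{E}, we conclude that $\|q-q_h\|\ge E(p)/\gamma\ge c\,\cE_2(h)$.
\end{proof}

\section{Illustrative examples}\label{s6}

Both examples are analytic. In each of them the parameters $\alpha,\kappa_1,\kappa_2,\gamma,v_1,v_2$ are arbitrary, subject to the conditions of Section \ref{s1}.

\medskip\noindent
\textbf{Example 1.} We show that \eqref{trans} occurs for smooth data. Take $p_0\in C_0^\infty(\Omega)$ with a zero at which $\nabla p_0\ne0$. For $b>0$, let $g=0$ and $u_d=-b\,\cL p_0|_\Omega\in C^\infty(\overline\Omega)$. Then $p=bp_0+S^2q$.

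Since $q\in\mathscr K$, Theorem \ref{shift} bounds $S^2q$ in $X^{2\alpha}$ independently of $b$. As $2\alpha>2$, it follows that $p/b\to p_0$ in $C^1$ on compact subsets of $\Omega$ as $b\to\infty$. For large $b$, the function $p/b$ therefore takes the value $-\gamma v_1/b$ near the chosen zero, with nonzero gradient. So Theorems \ref{main} and \ref{lower} both apply.

For instance, let $\alpha=3/2$ and use meshes satisfying \eqref{grading}. The exact sizes of the errors are then as follows.
\[
\begin{array}{c|cccc}
&k=1&k=2&k=3&k\ge4\\\hline
\|q-q_h\|,\ \|p-p_h\|&h^2&h^3&h^4&h^{9/2}\\
\|u-u_h\|&h^2&h^3|\log h|^{1/2}&h^3&h^3
\end{array}
\]

\medskip\noindent
\textbf{Example 2.} We show that grading is needed. Take the constant data $g=1-v_1$ and $u_d=-1$. We claim that on the $\mu$-graded family, for every $k\ge1$, $\mu\ge1$ and small $h$,
\begin{equation}\label{layer}
\|u-u_h\|_{eng}\ge ch^{\mu/2},\qquad\|p-p_h\|_{eng}\ge ch^{\mu/2}.
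\end{equation}

The form $a$ is a Dirichlet form, so $e^{-tA}$ preserves positivity and $e^{-tA}1\le1$. We have
\[
S=\int_0^\infty e^{-t\kappa_1A}\otimes e^{-t\kappa_2A}\,dt,
\]
and Getoor's formula \cite{Get} states that $A\omega^s=\Gamma(1+\alpha)$. It follows that $S$ preserves positivity and that $S1\le C\omega(x)^s$. Also, $\cL(\omega(x)^s\omega(y)^s)$ is bounded in $\Omega$. Hence $1\le f\le C$ implies
\begin{equation}\label{hopf}
c\,\omega(x)^s\omega(y)^s\le Sf\le C\omega(x)^s .
\end{equation}
This applies first to $f=g+q$ and then to $f=u+1$. So \eqref{hopf} holds for both $u$ and $p$.

Let $w\in\{u,p\}$, $\chi\in\cV_h$ and $\varepsilon=x_1/3=h^\mu/6$. Consider those $y\in(\frac14,\frac34)$ that lie in the middle third of their mesh interval. They form a set of measure at least $c$. For such $y$ and $0<\xi<1$, put
\[
W(\xi)=\varepsilon^{-s}w(\varepsilon\xi,y),\qquad Q(\xi)=\varepsilon^{-s}\chi(\varepsilon\xi,y).
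\]
Then $W\simeq\xi^s$ by \eqref{hopf}, and $Q$ is a polynomial of degree at most $k$ with $Q(0)=0$. If $\int_0^1\xi^{-2s}|W-Q|^2d\xi\le1$, then $Q$ is bounded in $L^2(0,1)$. In that case $|Q|\le C\xi\le W/2$ on a fixed interval $(0,\xi_0)$. So in all cases the integral is at least $c$. Since $\|\omega^{-s}v\|_{L^2(I)}\le\|v\|_{s,s}$, Lemma \ref{symbol} gives
\[
\|w-\chi\|_{eng}^2\ge c\int_\Omega x^{-2s}|w-\chi|^2\,dx\,dy\ge c\,\varepsilon ,
\]
which proves \eqref{layer}.

For $\mu=1$, \eqref{layer} shows that the energy order $1/2$ in Theorem \ref{general} is attained. The bound \eqref{zhu} therefore fails for these data on uniform meshes, and by Lemma \ref{apx0} neither $u$ nor $p$ belongs to $H^{1+\alpha/2}(\Omega)$. For general $\mu$, \eqref{layer} shows that the energy estimate in \eqref{m1} fails when $\mu<2\min\{k+1,\sigma_2\}-\alpha$. Thus the threshold in \eqref{grading} cannot be lowered. We have not decided the case of equality, nor whether weaker grading suffices for the $L^2$ estimates alone.

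\end{document}
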